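\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title[Asymptotics of the linear search problem]{Asymptotics of the symmetric linear search problem for regular monotone hazards: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of Heinonen's leading asymptotics for the optimal turning points $x_k$ of the symmetric linear search problem. The hypotheses are unchanged: the density is positive with finite mean, and its hazard $h$ is eventually monotone, satisfies $xh(x)\to\infty$, and is regularly varying or in de Haan's class $\Gamma$. The error term $o(1/h(x_k))$ originally stated for the increments is shown to be false in this generality. It is replaced by the best possible one, and recovered both on average over $k$ and under a mild bound on $h'$.
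\end{abstract}

\maketitle

\section{Introduction}
Where should a searcher on a line turn back, if the goal is to reach a randomly placed target as early as possible on average? This is the linear search problem (LSP) of Bellman \cite{bellman} and Beck \cite{beck64}. When the law of the target is symmetric, a strategy is described by the distances $x_1,x_2,\dots$ from the origin at which the searcher turns, on alternate sides. We write $x_0=0$ and $\Delta_k:=x_k-x_{k-1}$.

The work closest to ours on the large-$k$ behavior of optimal strategies is the following:
\begin{itemize}
\item Beck and Beck \cite{beck84} found that $x_k\sim\sqrt{2k\log k}$ for the standard normal distribution;
\item Baryshnikov and Zharnitsky \cite{bz} analyzed a one-sided variant by Hamiltonian dynamics, chiefly for Pareto and exponential tails;
\item and Heinonen \cite{heinonen} treated general positive densities whose hazard $h$ is eventually monotone, satisfies $xh(x)\to\infty$, and is regularly varying or in de Haan's class $\Gamma$.
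\end{itemize}
The central result of the last paper \cite[Theorem 2]{heinonen} asserts that, for such densities,
\begin{equation}\label{eq:count}
k\sim\int^{x_k}\frac{h(x)}{\log(xh(x))}\,dx
\end{equation}
and
\begin{equation}\label{eq:printed}
\Delta_k=\frac{\log(2x_kh(x_k))}{h(x_k)}+o\left(\frac1{h(x_k)}\right).
\end{equation}
Its proof, the only one we know of, compares the optimal strategy with two infinite competitors, one geometric and one arithmetic. It bounds the increments separately for increasing and decreasing hazards, and then argues separately for the two regularity classes.

In the present work, we give a proof under the same hypotheses that perturbs one point at a time: we move a turning point, and we insert one. The only other ingredient is that $h$ is asymptotically constant within distance $\sqrt{x/h(x)}$ of $x$. This window is known in advance, so no preliminary bound on the increments is needed, and the search problem is handled without a division into cases. We use no result of \cite{heinonen}, and nothing about the two regularity classes beyond their definitions.

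One part of the original statement cannot be proved, because \emph{the error term in Eq.~\ref{eq:printed} is false under the stated hypotheses}. We give counterexamples in both classes. What holds in full generality is Eq.~\ref{eq:count} together with $\Delta_k\sim\log(2x_kh(x_k))/h(x_k)$, and we show that no rate can be attached to this equivalence. We also show that Eq.~\ref{eq:printed} is true on average over $k$, and true as written under a weak bound on $h'$.

The outline of our argument (control $x_{k+1}/x_k$, rewrite the optimality condition in terms of $h$, and sum over the steps) is Heinonen's, and the use of competitors goes back at least to \cite{beck84}. Insertion of a single point appears, for other purposes, in \cite[Sec.~3]{bz} and \cite[Proposition 4]{heinonen}. Iterating the auxiliary function of a member of $\Gamma$ is a standard device \cite{bgt}, also used in \cite{heinonen}.

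Sec.~\ref{sec:prelim} fixes the setting. The results are stated in Sec.~\ref{sec:results} and illustrated in Sec.~\ref{sec:examples}. The short proof consists of Lemma~\ref{lem:window} and Sec.~\ref{sec:thm1}. Secs.~\ref{sec:thm2} and \ref{sec:prop} concern only the error term, and Sec.~\ref{sec:discussion} closes with some remarks.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem statement and known results}
Let the target $X$ be symmetric about $0$. Suppose that $|X|$ has a density $p>0$ on $\mathbb{R}^+$ and a finite mean, and let $G(x):=\int_x^\infty p(t)\,dt$. A sequence $\{y_k\}_{k\ge1}$ of positive numbers tending to infinity defines a unit-speed path $0\to y_1\to-y_2\to y_3\to\cdots$, and we put $y_0=0$. The LSP asks for the path that minimizes the expected time to reach $X$. A minimizer exists if $p$ is bounded near $0$ \cite{beck64,ag}; we need this only to know that our counterexamples are not vacuous.

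The time to reach $X$ is $|X|$ plus $2y_k$ for each excursion $k$ that ends with the target still unfound. This event has probability at most $\frac12(G(y_k)+G(y_{k-1}))$, with equality for all $k$ if $y_{j+2}\ge y_j$ for all $j$. Hence the expected time is at most $\mathbb{E}|X|+J[y]$, where
\begin{equation}\label{eq:obj}
J[y]:=\sum_{k\ge0}(y_k+y_{k+1})G(y_k).\tag{Obj}
\end{equation}
Equality holds for an optimal strategy $\{x_k\}$, since an excursion that covers no new ground could be dropped. Thus $\{x_k\}$ minimizes $J$ among all positive sequences tending to infinity. The minimum is finite, as one sees by taking $y_k=2^k$.

\subsection{The hazard function}
The \emph{hazard} of $p$ is $h:=p/G$, so that
\[
\log\frac{G(x)}{G(y)}=\int_x^y h(t)\,dt .
\]
We will use the abbreviations
\[
u(x):=xh(x),\qquad w(x):=\sqrt{x/h(x)},\qquad \ell(x):=\log(2u(x)).
\]
Note that $w/x=1/\sqrt u$ and $wh=\sqrt u$. When $u\to\infty$, an interval of length $w$ is therefore short compared with $x$, but long compared with $\ell/h$.

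\subsection{Regular variation and de Haan's class $\Gamma$}
We recall two standard notions \cite{bgt}.
\begin{definition}
A positive measurable function $h$ is \emph{regularly varying} of index $\rho\in\mathbb{R}$, written $h\in\mathcal R(\rho)$, if $h(\lambda x)/h(x)\to\lambda^\rho$ as $x\to\infty$ for every $\lambda>0$. It is in the \emph{class} $\Gamma$ if there is a function $a>0$ such that $h(x+sa(x))/h(x)\to e^s$ as $x\to\infty$ for every $s\in\mathbb R$.
\end{definition}
The hypotheses of \cite[Theorem 2]{heinonen} are then the following.
\begin{itemize}
\item[(H)] The density $p$ is positive with finite mean. Its hazard $h$ is eventually monotone, $xh(x)\to\infty$, and either $h\in\mathcal R(\rho)$ for some $\rho$ or $h\in\Gamma$.
\end{itemize}

\section{Results}\label{sec:results}
We begin with the one consequence of regularity that we need.

\begin{lemma}\label{lem:window}
Under \textup{(H)}, $h(t)/h(x)\to1$ as $x\to\infty$, uniformly for $|t-x|\le w(x)$.
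\end{lemma}
\begin{proof}
Let $h\in\mathcal R(\rho)$ and fix $\delta\in(0,1)$. Eventually $w(x)\le\delta x$, so $h(t)/h(x)$ lies between the two ratios $h((1\pm\delta)x)/h(x)$, which tend to $(1\pm\delta)^\rho$. Now let $\delta\to0$.

Let $h\in\Gamma$. Choose $y_0$ so that on $[y_0,\infty)$ the hazard is monotone and $h(x+a(x))\ge2h(x)$; it is then nondecreasing there. Put $y_{n+1}:=y_n+a_n$ with $a_n:=a(y_n)$. Then $h(y_n)\to\infty$, so $y_n\to\infty$, and
\begin{equation}\label{eq:gamma}
h(y_n+sa_n)/h(y_n)\to e^s\qquad(s\ge0).
\end{equation}
The convergence is uniform on $[0,3]$, since the functions are monotone in $s$ and the limit is continuous.

Taking $s=1$ gives $h(y_{n+1})/h(y_n)\to e$, and hence $h(y_{n+2})/h(y_n)\to e^2$. As $y_{n+2}=y_n+(1+a_{n+1}/a_n)a_n$, Eq.~\ref{eq:gamma} and monotonicity force $a_{n+1}/a_n\to1$. Consequently
\[
h(y_n)=e^{n+o(n)},\qquad a_n=e^{o(n)},\qquad y_n=y_0+a_0+\dots+a_{n-1}=e^{o(n)}.
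\]
For $x\in[y_{n+1},y_{n+2}]$ this gives $w(x)\le\sqrt{y_{n+2}/h(y_n)}=e^{-n/2+o(n)}=o(a_n)$. So for large $n$ we have $x=y_n+sa_n$ and $t=y_n+s'a_n$ with $s,s'\in[0,3]$ and $s'-s=o(1)$. The claim follows from the uniform convergence in Eq.~\ref{eq:gamma}.
\end{proof}

The main result is Heinonen's theorem with its error term corrected.

\begin{theorem}\label{thm:main}
Assume \textup{(H)}, and let $\{x_k\}$ be an optimal strategy. Then $x_{k-1}<x_k$ for large $k$, and
\begin{gather}
\int_{x_{k-1}}^{x_k}h(t)\,dt=\log(2x_kh(x_k))+o(1),\label{eq:mass}\\
\Delta_k\sim\frac{\log(2x_kh(x_k))}{h(x_k)},\qquad k\sim\int^{x_k}\frac{h(x)}{\log(xh(x))}\,dx.\label{eq:main}
\end{gather}
The lower limit of the last integral is any fixed point beyond which $xh(x)\ge2$.
\end{theorem}

To compare this with Eq.~\ref{eq:printed}, define
\[
E_k:=\Delta_kh(x_k)-\log(2x_kh(x_k)).
\]
Eq.~\ref{eq:printed} says that $E_k\to0$, whereas Eq.~\ref{eq:main} says that $E_k=o(\ell(x_k))$. The argument of \cite{heinonen} obtains the former from $h(x_{k-1})\sim h(x_k)$, in passing from Eq.~11 to Eq.~3 of that paper. However, this $o(1)$ relative error is multiplied by an unbounded logarithm, so only the latter follows. By Eq.~\ref{eq:mass}, the precise obstruction is
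\begin{equation}\label{eq:error}
E_k=\int_{x_{k-1}}^{x_k}\bigl(h(x_k)-h(t)\bigr)\,dt+o(1).
\end{equation}
This integral is small for most $k$, and for all large $k$ if $h$ has no steep stretches.

\begin{theorem}\label{thm:error}
Assume \textup{(H)}, and let $\{x_k\}$ be an optimal strategy.
\begin{enumerate}
\item We have $\frac1n\sum_{k\le n}|E_k|\to0$. In particular, for each $\eta>0$, the indices with $|E_k|>\eta$ have density zero.
\item Eq.~\ref{eq:printed} holds if, in addition, $h$ is eventually locally Lipschitz with
\begin{equation}\label{eq:smooth}
h'(x)=o\left(\frac{h(x)^2}{\log^2(xh(x))}\right)
\end{equation}
almost everywhere. This is the case whenever $h$ is eventually convex or eventually concave.
\end{enumerate}
\end{theorem}

Under (H) alone, the bound $E_k=o(\ell(x_k))$ cannot be improved in either class.

\begin{proposition}\label{prop:counter}
Let $g(x)\equiv1$ or $g(x)=e^x$, and let $\epsilon(x)>0$ tend to $0$ as $x\to\infty$. There is a bounded density satisfying \textup{(H)}, with continuous nondecreasing hazard $h\sim g$, such that every optimal strategy has a subsequence along which
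\[
E_k\to\infty\qquad\text{and}\qquad E_k\ge\epsilon(x_k)\,\ell(x_k).
\]
In particular, Eq.~\ref{eq:printed} fails for this density.
\end{proposition}

\section{Examples}\label{sec:examples}
The leading asymptotics below are already in \cite{heinonen}. We include them to show how Theorem~\ref{thm:error} applies to familiar tails.

\begin{example}[Stretched/compressed exponential tails]
If $h$ is eventually monotone and $h(x)\sim\alpha x^\beta$ with $\alpha>0$ and $\beta>-1$, then Theorem~\ref{thm:main} gives $k\sim\alpha x_k^{1+\beta}/((1+\beta)^2\log x_k)$, that is,
\[
x_k\sim\left(\frac{1+\beta}{\alpha}\,k\log k\right)^{1/(1+\beta)}.
\]
If $h(x)=\alpha x^\beta$ for large $x$, then $h$ is eventually convex or concave, and Eq.~\ref{eq:printed} holds.
\end{example}

\begin{example}[Normal distribution]
For the standard normal law, $x<h(x)<x+1/x$, so $h'=h(h-x)$ is positive and bounded at infinity. Hence $x_k\sim\sqrt{2k\log k}$ and $\Delta_k=(\log(2x_k^2)+o(1))/x_k$.
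\end{example}

\begin{example}[Gumbel tails]
If $h(x)=e^x$ for large $x$, then $x_k\sim\log k$ and $\Delta_k=(x_k+\log(2x_k)+o(1))e^{-x_k}$.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:thm1}
Moving $x_k$ gives the classical recurrence, and inserting a point at the edge of the window gives $x_{k+1}\sim x_k$. Together they show that a step carries much less hazard than the window does, so the step fits inside the window. From now on, $h_k,u_k,w_k,\ell_k$ denote the values of $h,u,w,\ell$ at $x_k$.

\begin{proof}
Let $W_k:=[x_k-w_k,x_k+w_k]$. We have $w_k=o(x_k)$, and by Lemma~\ref{lem:window} the integral of $h$ over either half of $W_k$ is $(1+o(1))\sqrt{u_k}$, which tends to infinity.

\emph{Moving a point.} By (\ref{eq:obj}), $x_k$ minimizes $y\mapsto yG(x_{k-1})+(y+x_{k+1})G(y)$. For large $k$, the hazard has one-sided limits $h(x_k\pm)$ by monotonicity, so this function has one-sided derivatives
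\[
G(x_{k-1})+G(x_k)-(x_k+x_{k+1})\,h(x_k\pm)\,G(x_k)
\]
at $x_k$. The left one is $\le0$ and the right one is $\ge0$. Since $h(x_k\pm)\sim h_k$ by Lemma~\ref{lem:window},
\begin{equation}\label{eq:rec}
1+\frac{G(x_{k-1})}{G(x_k)}\sim(x_k+x_{k+1})h_k.\tag{Rec}
\end{equation}
The right side exceeds $u_k\to\infty$, so $x_{k-1}<x_k$ for large $k$.

\emph{Inserting a point.} Let $y:=x_k+w_k$, so that $y\sim x_k$ and $q:=G(y)/G(x_k)\to0$. Inserting $y$ between $x_k$ and $x_{k+1}$ changes $J$ by
\[
(y-x_{k+1})G(x_k)+(y+x_{k+1})G(y),
\]
and this cannot be negative. Hence $x_{k+1}\le y(1+q)/(1-q)$, and so $x_{k+1}\sim x_k$. Now (\ref{eq:rec}) gives $G(x_{k-1})/G(x_k)\sim2u_k$, which is Eq.~\ref{eq:mass}.

\emph{Summing the steps.} Since $\ell_k=o(\sqrt{u_k})$, Eq.~\ref{eq:mass} shows that $x_{k-1}\in W_k$ for large $k$. Therefore, uniformly for $t\in[x_{k-1},x_k]$,
\begin{equation}\label{eq:flat}
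t\sim x_k,\qquad h(t)\sim h_k,\qquad\log(th(t))\sim\ell_k.
\end{equation}
Combining this with Eq.~\ref{eq:mass} yields
\[
\Delta_kh_k\sim\ell_k\qquad\text{and}\qquad\int_{x_{k-1}}^{x_k}\frac{h(t)}{\log(th(t))}\,dt\to1.
\]
Summing the second relation over $k$ completes the proof of Eq.~\ref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:error}}\label{sec:thm2}
Both parts are estimates of the integral in Eq.~\ref{eq:error}. For the first, the point is that many consecutive steps share one window, and hence share the small variation of $h$ across it.

\begin{proof}
(1) Take $k$ large and let $m:=\lceil\ell_k\rceil$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:window}, $0<\Delta_j\le2\ell_k/h_k$ whenever $x_j\in W_k$. Moreover $2m\ell_k/h_k=o(w_k)$, because $\ell_k^2=o(\sqrt{u_k})$. By induction, $x_k,x_{k-1},\dots,x_{k-m}$ all lie in $W_k$.

Since $h$ is monotone, Eq.~\ref{eq:error} gives $|E_j|\le\Delta_j|h_j-h_{j-1}|+o(1)$, and the differences $h_j-h_{j-1}$ have a common sign. Thus
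\[
\sum_{j=k-m+1}^{k}|E_j|\le\frac{2\ell_k}{h_k}\,|h_k-h_{k-m}|+o(m)=o(m),
\]
again by Lemma~\ref{lem:window}. Given $\eta>0$, choose $K$ so that this sum is at most $\eta m$ for all $k\ge K$. Removing such blocks one after another from the top of $\{1,\dots,n\}$, we obtain $\sum_{j\le n}|E_j|\le\eta n+\sum_{j<K}|E_j|$. This proves (1).

(2) By Eqs.~\ref{eq:smooth} and \ref{eq:flat}, $h'=o(h_k^2/\ell_k^2)$ almost everywhere on $[x_{k-1},x_k]$. Eq.~\ref{eq:error} then gives $|E_k|\le\Delta_k^2\cdot o(h_k^2/\ell_k^2)+o(1)\to0$.

If $h$ is eventually convex or concave, then it is eventually locally Lipschitz, and $h'(x)$ lies between the slopes of the chords over $[x-w(x),x]$ and $[x,x+w(x)]$. By Lemma~\ref{lem:window}, both slopes are $o(h/w)=o(h^2/\sqrt u)$, which implies Eq.~\ref{eq:smooth}.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{sec:prop}
We perturb $g$ by a sparse sequence of low ramps. Each ramp is about three steps long, so it must contain a whole step, wherever the turning points fall.

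\begin{proof}
Choose $b_2<b_3<\cdots$ growing so quickly that $\log b_n\ge n^3$, that $\epsilon\le n^{-3}$ on $[b_n,\infty)$, and that the intervals
\[
I_n:=[b_n,b_n+3s_n],\qquad s_n:=\frac{\log(2b_ng(b_n))}{g(b_n)},
\]
are disjoint. Let $c$ be the continuous function that rises linearly from $1-1/n$ to $1-1/(n+1)$ across each $I_n$ and is locally constant elsewhere. Put $h:=cg$ and $p(x):=h(x)\exp(-\int_0^xh(t)\,dt)$.

Then $h$ is continuous and nondecreasing, $h\ge1/2$, and $h\sim g$. So $p$ is a bounded positive density with finite mean and hazard $h$. We have $h\in\mathcal R(0)$ if $g\equiv1$, and $h\in\Gamma$ with $a\equiv1$ if $g=e^x$. Thus (H) holds.

Uniformly for $t\in I_n$, we have $t\sim b_n$ and $h(t)\sim g(b_n)$; when $g=e^x$, this is because $s_n\to0$. Choose $k=k(n)$ so that $[x_{k-1},x_k]$ contains the midpoint of $I_n$. Then $k\to\infty$, and Eq.~\ref{eq:flat} gives $x_k\sim b_n$ and $h_k\sim g(b_n)$. Hence $\Delta_k\sim s_n$ by Theorem~\ref{thm:main}, and so $[x_{k-1},x_k]\subset I_n$ for large $n$. For $t$ in this step,
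\[
h(x_k)-h(t)\ge\bigl(c(x_k)-c(t)\bigr)g(b_n)=\frac{(x_k-t)\,g(b_n)}{3s_n\,n(n+1)}.
\]
Inserting this into Eq.~\ref{eq:error}, we find
\[
E_k\ge\frac{\Delta_k^2\,g(b_n)}{6s_n\,n(n+1)}+o(1)=(1+o(1))\frac{\ell_k}{6n^2}+o(1).
\]
Finally, $\ell_k\ge\log b_n\ge n^3$ and $\epsilon(x_k)\le n^{-3}$. For large $n$ we therefore have $E_k\ge\ell_k/(7n^2)\ge\max\{n/7,\ \epsilon(x_k)\ell_k\}$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Under (H), the leading asymptotics of the optimal turning points follow from two one-point perturbations and a single window estimate. Heinonen suggested in a footnote that a unified notion of regularity might streamline the theory, and the conclusion of Lemma~\ref{lem:window} plays that role here. The constant $2$ inside the logarithm is always meaningful when a step is measured by the hazard it carries, as in Eq.~\ref{eq:mass}. Passing to the length of every step with the same precision requires a further assumption, such as Eq.~\ref{eq:smooth}.

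We have not revisited the other results of \cite{heinonen}, including those on power-law tails and on compact intervals. For power-law tails, $xh(x)$ stays bounded, so the window is no longer short compared with $x$ and the present argument does not apply.

\end{document}
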